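# A Short Proof of the Nominal Tracking Bound for Iterative Learning Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning predictive control (ILPC), due to Zuliani, Balta, Rupenyan and Lygeros, steers a constrained uncertain system through repetitions of a tracking task. Their main theorem states that, if the iterates are strictly feasible and the reference is realizable, the asymptotic nominal tracking error is almost surely bounded by a class-$\mathcal K_\infty$ function of a penalty weight $c_1$. The existing proof, however, requires a long probabilistic analysis of the closed loop. We prove the theorem, under the same assumptions, by perturbing a single state of the optimal nominal trajectory. The resulting bound is explicit and linear in $c_1$, and it holds at every iteration. A noise-free scalar example shows that the linear order cannot be improved and that strict feasibility cannot be dropped.

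## I. Introduction

Iterative learning control (ILC) uses the record of earlier executions of a task to choose the input for the next one [1]. When the update is posed as an optimization problem, constraints can be imposed directly and tightened to account for noise and model error [2].

Feedback within an execution can be added through model predictive control (MPC). The batch MPC of [3] is an early example, and [4] proves that its tracking error vanishes for a class of constrained linear systems. The learning MPC of [5] builds its terminal set and cost from stored trajectories. Optimality of its fixed points is shown in [5] under a set containment condition, and in [6], for linear systems, under a constraint qualification.

The ILPC scheme of Zuliani, Balta, Rupenyan and Lygeros [7] handles bounded noise together with an unknown state-dependent disturbance. It plans a nominal trajectory before each iteration and refines the plan online by MPC. Its main guarantee, [7, Theorem 1], bounds the asymptotic distance between the plan and the reference. The proof in [7], the only one we know of, takes four lemmas and a proposition. It compares the MPC and ILC solutions, invokes a sensitivity theorem for quadratic programs [8], shows that the disturbance estimates shrink with high probability, and combines these facts by induction over time.

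*Contribution:* We show that none of these steps is needed. The planning problem treats the nominal disturbance as a decision variable, so any one nominal state can be moved while the others stay in place. Moving it toward the reference saves an amount quadratic in the tracking error, and costs an amount linear in that error and proportional to $c_1$. Under the strict feasibility assumption of [7], small moves are admissible, so the saving cannot exceed the cost. This gives the theorem.

The perturbation itself comes from [7]. In the proof of Lemma 5 there, one nominal state is moved toward the *MPC prediction*, and the two adjacent disturbance values absorb the change. Our observation is that aiming this move at the *reference* proves the theorem outright. The last step is the standard first-order argument for norm-penalized least squares (see, e.g., [9, Ch. 1]). No result from these works is used in our proofs.

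*Outline:* Sections II–IV recall the setting and the scheme of [7]. Section V contains the theorem and its complete proof. Section VI gives the example.

*Notation:* $\mathbb Z_{[i,j]}$ stands for $\{i,\dots,j\}$. The symbol $\|\cdot\|$ is the $p$-norm, for a fixed $p\in\{2,\infty\}$, or the induced matrix norm, and $\mathcal B(a)=\{x:\|x\|\le a\}$. We write $\|x\|_Q^2=x^\top Qx$. A function belongs to $\mathcal K_\infty$ if it is an increasing bijection of $[0,\infty)$.

## II. Problem formulation

In iteration $k\ge0$, the state evolves for $t\in\mathbb Z_{[0,T-1]}$ according to

$$
x_k(t+1)=A(t)x_k(t)+B(t)u_k(t)+f(x_k(t),t)+w_k(t), \tag{1}
$$

where $u_k$ is the input, $w_k$ is noise, and $f$ is unknown. The task is to track a reference $r(0),\dots,r(T)$ subject to $H_xx_k(t)+H_uu_k(t)\le b$ for $t<T$ and $H_{x,T}x_k(T)\le b_T$. We number the assumptions as in [7].

**Assumption 1.** A point $\bar x$ and a radius $r_0\ge0$ are known such that $\|x_k(0)-\bar x\|\le r_0$ for all $k$.

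**Assumption 2.** On the admissible states, $f(\cdot,t)$ is Lipschitz with constant at most a known number $m(t)>0$.

**Assumption 3.** For some $\bar w\ge0$, each $w_k(t)$ lies in $\mathcal B(\bar w)$, and falls with positive probability in every subset of $\mathcal B(\bar w)$ with nonempty interior.

## III. Problem reformulation

### A. Estimating the disturbance

Iteration $j$ provides the noisy sample $\bar d_j(t)=x_j(t+1)-A(t)x_j(t)-B(t)u_j(t)$ of $f(x_j(t),t)$. After iteration $n$, the value $f(x,t)$ is estimated by the set

$$
\mathcal D_n(x,t)=\bigcap_{j=0}^{n}\Big(\bar d_j(t)+\mathcal B\big(\bar w+m(t)\|x_j(t)-x\|\big)\Big). \tag{2}
$$

### B. Tightening the constraints

The scheme plans a nominal state and input $(z,v)$, surrounded by a tube of radius $\eta(t)$. Fix feedback gains $K(t)$, put $\bar m(t)=\|A(t)+B(t)K(t)\|+m(t)$, and define, row by row,

$$
\psi(t)=\max_{\|y\|\le1}\,[H_x+H_uK(t)]y\quad(t<T),\qquad \psi(T)=\max_{\|y\|\le1}H_{x,T}\,y .
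$$

The tightened set $\mathscr Z(\eta)$ consists of the pairs $(z,v)$ satisfying

$$
\begin{aligned}
H_xz(t)+H_uv(t)+\psi(t)\eta(t)&\le b,\qquad t\in\mathbb Z_{[0,T-1]},\\
H_{x,T}z(T)+\psi(T)\eta(T)&\le b_T .
\end{aligned} \tag{3}
$$

## IV. Iterative learning predictive control

Fix $c_1>0$ and weights $Q\succ0$, $P\succeq0$. The scheme starts from a recorded trajectory $(x_0,u_0)$, sets $x_0^{\rm ref}=x_0$, and solves the following problem before each iteration $k\ge1$.

**Problem $\mathcal P_{\rm ILC}$.** Over $\mathbf x=(z,v,d,\xi,\rho,\eta,x^{\rm ref},\alpha)$, minimize

$$
\mathcal J(\mathbf x)=\sum_{t=0}^{T}\|z(t)-r(t)\|_Q^2+c_1\sum_{t=0}^{T-1}\Big(\xi(t)+\frac{\rho(t)}{m(t)}\Big)
$$

subject to $z(0)=\bar x$, $\eta(0)=r_0$, the inequalities (3), and, for $t\in\mathbb Z_{[0,T-1]}$,

$$z(t+1)=A(t)z(t)+B(t)v(t)+d(t), \tag{4}$$

$$\eta(t+1)=\bar m(t)\eta(t)+m(t)\xi(t)+\rho(t)+\bar w, \tag{5}$$

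$$x^{\rm ref}(t)=\alpha(t)x_{k-1}(t)+(1-\alpha(t))x^{\rm ref}_{k-1}(t),\quad \alpha(t)\in\{0,1\}, \tag{6}$$

$$\|z(t)-x^{\rm ref}(t)\|\le\xi(t), \tag{7}$$

$$\|d(t)-\alpha(t)y-(1-\alpha(t))y'\|\le\rho(t), \tag{8}$$

where (8) is imposed for all $y\in\mathcal D_{k-1}(x_{k-1}(t),t)$ and $y'\in\mathcal D_{k-1}(x^{\rm ref}_{k-1}(t),t)$.

We write $\mathbf x_k=(z_k,v_k,d_k,\xi_k,\rho_k,\eta_k,x_k^{\rm ref},\alpha_k)$ for the minimizer used in iteration $k$. The nominal disturbance $d$, called $d^{\rm ref}$ in [7], need not lie in the estimate sets: leaving them only increases $\rho$. This freedom is intended in [7], where it is pointed out just before Theorem 1.

At each time $i\in\mathbb Z_{[0,T-1]}$ of iteration $k$, the plan is refined online.

**Problem $\mathcal P_{\rm MPC}$.** With $(d,\rho,x^{\rm ref})$ fixed at $(d_k,\rho_k,x_k^{\rm ref})$, minimize

$$
\sum_{t=i}^{T}\|z(t)-r(t)\|_Q^2+\sum_{t=i}^{T-1}\big(c_1\xi(t)+\|v(t)-v_k(t)\|_P^2\big)
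$$

over $(z,v,\xi,\eta)$, subject to $\|z(i)-x_k(i)\|\le\eta(i)$ and to (3), (4), (5), (7) from time $i$ onward.

Its minimizer determines the input $u_k(i)=v(i)+K(i)(x_k(i)-z(i))$.

**Remark 1.** The conditions $m(t)>0$ and $Q\succ0$ are also needed in [7]. Its cost divides by $m(t)$, and its proof divides by $\lambda_{\min}(Q)$, although its notation paragraph describes $\mathbb S^n_{>0}$ as the semidefinite cone.

## V. Analysis

### A. Convergence to a neighborhood of the reference

The theorem of [7] has three further hypotheses.

**Assumption 4.** The recorded trajectory satisfies $(x_0,u_0)\in\mathscr Z(\eta_0)$, where $\eta_0(0)=\bar w$ and $\eta_0(t+1)=\bar m(t)\eta_0(t)+2\bar w$.

**Assumption 5** (Strict feasibility). In each iteration $k\ge1$, the minimizer $\mathbf x_k$ satisfies $(z_k,v_k)\in\operatorname{int}\mathscr Z(\eta_k)$.

**Assumption 6** (Realizable reference). We have $r(0)=\bar x$, and there are $v^*,\eta^*$ with $(r,v^*)\in\mathscr Z(\eta^*)$ and $r(t+1)=A(t)r(t)+B(t)v^*(t)+f(r(t),t)$ for $t<T$.

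To state the result, set $L_0=1$, $L_T=1/m(T-1)$, and

$$
L_t=\frac1{m(t-1)}+\frac{\|A(t)\|}{m(t)}+1,\qquad t\in\mathbb Z_{[1,T-1]} .
$$

**Theorem 1.** *Let Assumption 5 hold and let $r(0)=\bar x$. Then, for every $k\ge1$ and $t\in\mathbb Z_{[0,T]}$,*

$$
\|z_k(t)-r(t)\|\le h_t(c_1):=\frac{L_t}{2\lambda_{\min}(Q)}\,c_1 . \tag{9}
$$

*In particular, [7, Theorem 1] holds: under Assumptions 1–6, with probability $1$,*

$$
\limsup_{k\to\infty}\|z_k(t)-r(t)\|\le h_t(c_1)
$$

*for all $t\in\mathbb Z_{[0,T]}$, where $h_t\in\mathcal K_\infty$.*

*Proof.* Fix $k$ and $t$, and let $e=z_k(t)-r(t)$. We may assume $e\ne0$, and then $t\ge1$ because $z_k(0)=\bar x=r(0)$. For $\theta>0$, obtain $\tilde{\mathbf x}$ from $\mathbf x_k$ by setting

$$
\tilde z(t)=z_k(t)-\theta e,\qquad \tilde d(t-1)=d_k(t-1)-\theta e,\qquad \tilde\rho(t-1)=\rho_k(t-1)+\theta\|e\|,
$$

and, if $t<T$,

$$
\tilde\xi(t)=\xi_k(t)+\theta\|e\|,\qquad \tilde d(t)=d_k(t)+\theta A(t)e,\qquad \tilde\rho(t)=\rho_k(t)+\theta\|A(t)\|\,\|e\|.
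$$

Recompute $\tilde\eta$ from (5) and leave everything else unchanged.

The changes in $z$ and $d$ cancel in (4). Constraints (5) and (6) hold by construction, and (7) and (8) hold by the triangle inequality. In (3), a row whose coefficients on $(z,v)$ all vanish also has a zero entry of $\psi$, so it is unaffected. Every other row is strict at $\theta=0$ by Assumption 5, and depends continuously on $\theta$. Hence $\tilde{\mathbf x}$ is feasible for all small $\theta>0$, and optimality of $\mathbf x_k$ gives

$$
0\le\mathcal J(\tilde{\mathbf x})-\mathcal J(\mathbf x_k)=(\theta^2-2\theta)\|e\|_Q^2+\theta c_1L_t\|e\| .
$$

Divide by $\theta$ and let $\theta\to0$. Since $\|e\|\le\|e\|_2$, we obtain

$$
2\lambda_{\min}(Q)\|e\|^2\le2\|e\|_Q^2\le c_1L_t\|e\|,
$$

which is (9). The second claim follows because Assumption 6 includes $r(0)=\bar x$, and each $h_t$ is linear with positive slope. ∎

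### B. Scope of the bound

The proof involves a single iteration, so the margin in Assumption 5 need not be uniform in $k$. For the asymptotic statement, it is enough that almost surely the assumption holds for all large $k$.

The proof also leaves $\alpha$ untouched and does not use the form of the sets (2). Therefore (9) remains true if $\alpha(t)$ is relaxed to $[0,1]$, or if the estimate sets are replaced by outer approximations, provided that the resulting minimizer is strictly feasible. Both variants are proposed in [7].

Like [7, Theorem 1], our theorem concerns the nominal state $z_k$ and not the measured state $x_k$. On the way to that theorem, [7, Proposition 7] also gives estimates on $\xi_k$ and $\rho_k$. These are not part of the theorem, and we neither use nor reprove them.

## VI. Example

The authors of [7] suggest that the dependence on $c_1$ might come from their method of proof. The following example shows that it cannot be removed under Assumptions 1–6 alone.

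Consider the scalar system $x_k(t+1)=u_k(t)$ with $T=2$. Thus $A=0$, $B=1$, $f=0$ and $\bar w=0$. Take $K=0$, $Q=1$, $r=0$, $\bar x=r_0=0$, and $m(t)=m>0$. The constraints are $|x(t)|\le2$ and $|u(t)|\le2$ for $t=0,1$, together with $|x(2)|\le\beta$. The recorded trajectory is $x_0=(0,1,0)$, $u_0=(1,0)$.

**Proposition 1.** *In this example, let $0<c_1\le2$ and $P\ge0$.*

*(i) If $\beta>m$, then Assumptions 1–6 hold and $z_k(1)=c_1/2$ for all $k\ge1$.*

*(ii) If $\beta=0$, then all of these assumptions except Assumption 5 hold, and $z_k(1)=1$ for all $k\ge1$.*

*Proof.* See the Appendix. ∎

In case (i), the bound (9) reads $|z_k(1)|\le(1+1/m)\,c_1/2$. It exceeds the true error only by the factor $1+1/m$, which tends to $1$ as $m$ grows. In case (ii), the error does not tend to zero with $c_1$, so no $\mathcal K_\infty$ bound holds.

## VII. Conclusion

We proved the main theorem of [7] from the optimality of a single ILC solution. When that solution is strictly feasible and the reference starts at the nominal initial state, the nominal tracking error is at most an explicit multiple of $c_1$, whatever has been learned about the disturbance.

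Our example is noise-free, as Assumption 3 permits. It leaves open whether independent noise with $\bar w>0$ can drive the nominal error to zero for a fixed small $c_1$.

## Appendix

### A. Proof of Proposition 1

Assumptions 1–4 and 6 hold, with $\eta_0=\eta^*=0$ and $v^*=0$. Every iteration starts at $0$, so $x^{\rm ref}(0)=0$. All samples $\bar d_j(t)$ vanish, and both candidates for $x^{\rm ref}(t)$ in (6) are states already visited at time $t$. Their estimate sets (2) therefore equal $\{0\}$, and (8) becomes $|d(t)|\le\rho(t)$.

*(i)* We use induction on $k$. Suppose that both candidates for $x^{\rm ref}(1)$ lie in $[c_1/2,1]$, as they do for $k=1$, and let $a$ be the smaller. By (7), every feasible point of $\mathcal P_{\rm ILC}$ has cost at least

$$
z(1)^2+c_1\xi(1)\ \ge\ z(1)^2+c_1(a-z(1))\ =\ \big(z(1)-c_1/2\big)^2+J^*, \tag{10}
$$

where $J^*=c_1a-c_1^2/4$. The point with $x^{\rm ref}(1)=a$, $d=\rho=0$, and

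$$
z=(0,\tfrac{c_1}2,0),\quad v=(\tfrac{c_1}2,0),\quad \xi=(0,a-\tfrac{c_1}2),\quad \eta=\big(0,0,m(a-\tfrac{c_1}2)\big)
$$

is feasible and has cost $J^*$. It satisfies (3) strictly, because $c_1/2<2$ and $\eta(2)<m<\beta$. Conversely, cost $J^*$ forces all these values. Hence $z_k(1)=c_1/2$, and Assumption 5 holds at iteration $k$.

The lower bound (10) also applies to $\mathcal P_{\rm MPC}$ at $i=0$, and the same point attains $J^*$. Every minimizer of that problem thus has $v(0)=z(1)=c_1/2$, which gives $x_k(1)=c_1/2$. The next two candidates are $c_1/2$ and $a$, completing the induction.

*(ii)* The terminal rows of (3) now read $|z(2)|+\eta(2)\le0$, so Assumption 5 fails. By (5),

$$
\eta(2)=m^2\eta(0)+m^2\xi(0)+m\rho(0)+m\xi(1)+\rho(1),
$$

and all these nonnegative terms must vanish. Thus $d=0$ and $v(0)=z(1)=x^{\rm ref}(1)$, both in $\mathcal P_{\rm ILC}$ and in $\mathcal P_{\rm MPC}$ at $i=0$. If both candidates for $x^{\rm ref}(1)$ equal $1$, the recorded trajectory with $\xi=\rho=\eta=0$ solves both problems, and $z_k(1)=x_k(1)=1$. The claim follows by induction.

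Finally, $x_k(1)=z_k(1)$ in both cases, so the tail of $\mathbf x_k$ is feasible for $\mathcal P_{\rm MPC}$ at $i=1$. This convex quadratic program has nonnegative cost and hence a minimizer, so every iteration is well defined. ∎
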